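# On the Limits of Eigenvector Tests for Robust Control of Unstable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how far the disturbance tolerance of a constrained linear system can lie below the eigenvector bounds of Trodden, Maestre and Ishii. We treat reachable systems with $n$ distinct, strictly unstable eigenvalues, convex compact constraints, and a state set containing the null-controllable region. Let $\bar\alpha_i$ be the bound on the disturbance scaling supplied by the $i$th eigenvector, in a form suited to complex eigenvalues and asymmetric sets. Let $\delta_i$ be the Carleson product that separates the $i$th eigenvalue from the others. We prove that a robust control invariant set exists for every scaling up to an absolute constant times $(\sum_i 1/(\delta_i\bar\alpha_i))^{-1}$. Linear time-invariant control admits no such guarantee. For every such spectrum and all prescribed $\bar\alpha_i$, examples show that the formula is optimal up to an absolute constant if the spectrum is real, and up to $O(\sqrt{\ln 2n})$ otherwise. To the same accuracy, the worst-case conservatism of the eigenvector test is $\sum_i1/\delta_i$.

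## I. Introduction

A controller can keep a disturbed system within its constraints indefinitely precisely when the state set contains a robust control invariant (RCI) set [2]. This is hard to check in general: even verifying control invariance of a given polytope is coNP-complete [3]. It is therefore useful to have formulas that locate the critical scaling $\alpha^*$ of the disturbance set at which RCI sets cease to exist. For stable autonomous systems, bounds on this scaling are given in [4].

For controlled systems, Trodden, Maestre and Ishii [1] bound $\alpha^*$ from above by evaluating support functions along left eigenvectors. Their conclusions raise two questions: how conservative these bounds are, and how small the disturbance must be for a robust policy to exist.

This paper addresses both questions when the eigenvalues $\lambda_i$ are distinct and strictly unstable and the state set contains the null-controllable region. This is the regime in which the limiting bounds of [1] do not involve the state set. With $\bar\alpha_i$ the bound from the $i$th eigenvector, defined in (3) below, put

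$$
\delta_i:=\prod_{j\ne i}\left|\frac{\lambda_i-\lambda_j}{1-\lambda_i\bar\lambda_j}\right|,\qquad
\hat\alpha:=\Big(\sum_{i=1}^n\frac1{\delta_i\bar\alpha_i}\Big)^{-1}. \tag{1}
$$

We prove that $\alpha^*\ge2^{-14}\hat\alpha$, whatever the dimension, the number of inputs and the shapes of the input and disturbance sets (Theorem 1). For any prescribed $\lambda_i$ and $\bar\alpha_i$, we construct a system with $\alpha^*\le2^{11}\hat\alpha$ when the eigenvalues are real (Theorem 2), and one with $\alpha^*\le5\sqrt{\ln2n}\,\hat\alpha$ in general (Theorem 3). Up to these factors, $\hat\alpha$ is the best existence guarantee that can be drawn from those data. We also show that the bounds of [1] for complex eigenvalues are incorrect as stated; definition (3) replaces them.

The products $\delta_i$ come from interpolation by analytic functions [5], [6]. They govern controllability of diagonal systems [7] and appear in $H_\infty$ limits on input usage [8]. Those results concern signal energy, and the standard passage from energy to peak gains costs a factor proportional to the system order [9]. Some dependence on dimension is unavoidable for linear time-invariant controllers, which can fall short of $\hat\alpha$ by a factor of order $\sqrt n$ (Section VI-C). Nonlinear control is known to improve peak gains in examples [10]; Theorem 1 shows that it removes the dimension from this guarantee altogether.

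The main tool comes from the proof of the Komlós conjecture by Guo, Fang and Lu [11], which builds on [12], [13], and from its simplifications [14], [15]. It allows a convex set to be eroded along a segment and then dilated along a longer one without losing a certain thickness. We show that, along an eigenvector, the inverse dynamics contract the dilation enough to leave a net erosion, which makes room for the disturbance.

Section II states the problem, and Section III collects the tools. Section IV proves the existence condition, and Section V constructs the extremal systems. Examples and conclusions follow in Sections VI and VII. Technical proofs are in the Appendix.

*Notation:* The symbols $\oplus$ and $\ominus$ denote Minkowski sum and difference, and $h_K$ is the support function of $K$. A PC-set is a convex compact set with the origin in its interior. We write $\mathbb D$ for the closed unit disc, $\jmath$ for the imaginary unit, $e_i$ for the coordinate vectors and $\mathbf 1$ for their sum. For functions on the unit circle, $\|\cdot\|_2$ is the root mean square. The perimeter of a convex compact $K\subset\mathbb C$ is $\operatorname{per}K$, a segment being counted twice. Perimeter is monotone and Minkowski additive, $\operatorname{per}K\le\pi\operatorname{diam}K$, and $K$ lies in a disc of radius $\frac14\operatorname{per}K$. For background on convex sets, see [16].

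## II. Problem Statement

This section defines the system and the quantities to be compared. As in [1], consider

$$
x_{k+1}=Ax_k+Bu_k+w_k,\qquad (x_k,u_k,w_k)\in X\times U\times\alpha\bar W, \tag{2}
$$

where $x_k\in\mathbb R^n$, and $u_k$ is chosen knowing $x_k$ but not $w_k$.

**Assumption 1.** $X$, $U$ and $\bar W$ are PC-sets, and $(A,B)$ is reachable.

**Assumption 2.** The eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ are distinct, and $|\lambda_i|>1$ for all $i$.

A non-empty set $Y$ is RCI if for each $x\in Y$ there is a $u\in U$ with $\{Ax+Bu\}\oplus\alpha\bar W\subseteq Y$. The critical scaling, called $\alpha^*_\infty$ in [1], is

$$
\alpha^*:=\sup\{\alpha\ge0: X\text{ contains an RCI set}\}.
$$

Write $\Lambda:=A^{-1}$ and $a_i:=1/\lambda_i$. The closed null-controllable region is the compact set $Z:=\bigoplus_{t\ge1}\Lambda^t(-BU)$. The next assumption is used only for lower bounds on $\alpha^*$.

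**Assumption 3.** $Z\subseteq X$.

Choose eigenvectors with $Av_i=\lambda_iv_i$, $\varphi_i^\top A=\lambda_i\varphi_i^\top$ and $\varphi_i^\top v_i=1$. They are taken real for real eigenvalues and conjugate for conjugate ones. The *modal values* of the system are

$$
\bar\alpha_i:=\frac{\operatorname{per}(\varphi_i^\top BU)}{|\lambda_i|\operatorname{per}(\varphi_i^\top\bar W)}. \tag{3}
$$

They are positive and agree on conjugate pairs. Prescribed modal values are always understood to have these two properties.

For real $\lambda_i$ and symmetric sets, (3) equals $h_{BU}(\varphi_i)/(|\lambda_i|h_{\bar W}(\varphi_i))$, the limiting bound in [1, Theorems 2 and 5]. For asymmetric sets it is no larger than that bound, being the mediant of the two fractions whose maximum is taken there.

Our aim is to find the range of $\alpha^*$ for given $A$ and $\bar\alpha_i$. In particular, we seek the worst-case conservatism

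$$
\kappa(A):=\sup\frac{\min_i\bar\alpha_i}{\alpha^*},
$$

where the supremum is over all $B,X,U,\bar W$ satisfying Assumptions 1 and 3.

**Remark 1.** Some condition on $X$ is necessary. For a diagonal $2\times2$ matrix $A$, intersecting $X=[-1,1]^2$ with $\{|x_1-x_2|\le\varepsilon\}$ changes no support value along an eigenvector. Yet it sends $\alpha^*$ to zero with $\varepsilon$.

**Remark 2.** Strictly stable modes can be added. Let $A=\operatorname{diag}(A_u,A_s)$ with $A_s$ Schur stable. A bounded RCI set projects to one for the unstable subsystem. Conversely, the product of an RCI set for that subsystem with $\bigoplus_{t\ge0}A_s^t(B_sU\oplus\alpha\bar W_s)$ is RCI, where the subscript $s$ denotes the stable component. For sufficiently large $X$, the results therefore apply with only the unstable eigenvalues counted.

## III. Absorption and Thick Sets

This section recasts invariance as a set inclusion and then gives the two lemmas used to analyse it.

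### A. Preliminaries

**Definition 1.** For non-empty convex compact sets $V$ and $W$, we say that $V$ *absorbs* $W$ if some non-empty convex compact $D$ satisfies

$$
D\oplus W\subseteq\Lambda(D\oplus V). \tag{4}
$$

**Lemma 1.** *Under Assumptions 1 and 2:*

*(i) A bounded RCI set exists if and only if $-BU$ absorbs $\alpha\bar W$. Every bounded RCI set lies in $Z$.*

*(ii) Absorption is preserved by enlarging $V$, shrinking $W$, translating either set, and taking non-negative Minkowski combinations of pairs $(V,W)$.*

*Proof:* If $Y$ is bounded and RCI, then $D_0:=Y\ominus\alpha\bar W$ satisfies

$$
A(D_0\oplus\alpha\bar W)\subseteq AY\subseteq D_0\oplus(-BU).
$$

Taking closed convex hulls gives (4). Conversely, (4) makes $D\oplus\alpha\bar W$ an RCI set. With $w\equiv0$, each $x_0\in Y$ starts a bounded trajectory, so $x_0=-\sum_{t\ge1}\Lambda^tBu_{t-1}\in Z$.

In (ii), translations are compensated by translating $D$, since $I-\Lambda$ is invertible. The other claims follow directly from (4). ∎

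Let $E_i:=\operatorname{Re}(\mathbb Dv_i)$. For radii $r_i>0$ that agree on conjugate pairs, define the *modal box*

$$
\mathcal B(r):=\{x\in\mathbb R^n:|\varphi_i^\top x|\le r_i\text{ for all }i\}=\bigoplus_{i=1}^nr_iE_i .
$$

The next result extends the test of [1] to all eigenvalues. It also shows that no better upper bound can be deduced from the modal values.

**Proposition 1.** *Under Assumptions 1 and 2, $\alpha^*\le\min_i\bar\alpha_i$. For any prescribed modal values, equality holds for some $B,X,U,\bar W$ satisfying Assumptions 1 and 3.*

*Proof:* Apply $\varphi_i^\top A$ to (4) and take perimeters:

$$
|\lambda_i|\operatorname{per}(\varphi_i^\top D)+\alpha|\lambda_i|\operatorname{per}(\varphi_i^\top\bar W)\le\operatorname{per}(\varphi_i^\top D)+\operatorname{per}(\varphi_i^\top BU).
$$

Hence $\alpha\le\bar\alpha_i$. For equality, take $B=I$, $\bar W=\mathcal B(\mathbf 1)$, $U=\mathcal B((|\lambda_i|\bar\alpha_i)_i)$, $X\supseteq Z$ and $D=\{0\}$. ∎

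### B. Two tools

**Definition 2.** A convex compact set $K$ in a finite-dimensional real Euclidean space is *thick* if there is a function $\psi\ge0$, vanishing outside $K$, with $\|\psi\|_{L^2}=1$ and

$$
\|\psi(\cdot+v)-\psi\|_{L^2}\le\|v\|\quad\text{for all }v.
$$

The last condition is equivalent to $\psi$ having weak derivatives with $\|\partial_v\psi\|_{L^2}\le\|v\|$ for all $v$. Large balls are thick, as are convex compact supersets of thick sets.

**Lemma 2.**

*(i) $\mathbb D$ is thick for the norm $\sqrt3\,|\cdot|$.*

*(ii) A product of thick sets is thick in the orthogonal sum of the spaces.*

*(iii) Let $M$ be a linear map between Euclidean spaces under which every $v$ has a preimage of norm at most $\|v\|$. Then $M$ maps thick sets to thick sets.*

*(iv) If $K$ is thick and $V=[-v,v]$ with $\|v\|\le\frac1{10}$, there is a non-empty convex compact $D$ such that $D\oplus\frac25V\subseteq K$ and $D\oplus\frac35V$ is thick.*

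Part (iv) is borrowed. It is a version of [11, Proposition 2.2] with Fisher information in place of total variation; such versions are due to Jain (see [14]) and Bandeira [15]. Appendix A proves the form needed here, using the convexity argument of [11] and the splitting of [14].

The second tool is a dyadic chaining decomposition, which lets us treat a mode on its own time scale. Let $N\ge2$ be a power of two. For $t\ge1$, write $d(t):=\gcd(t,N)=N2^{-\ell(t)}$, and put $\gamma_\ell:=\frac15(\frac45)^\ell$. For a sequence $y=(y_t)_{t\ge1}$, define

$$
(L_Ny)_t:=\begin{cases}y_t/\gamma_0,&\ell(t)=0,\\ (y_t-y_{t+d(t)})/\gamma_{\ell(t)},&\ell(t)\ge1.\end{cases}
$$

**Lemma 3.**

*(i) $L_N$ acts on every block $\{jN+1,\dots,(j+1)N\}$ by the same invertible matrix. Each $y_t$ is a combination of terms $(L_Ny)_s$, with $s\ge t$ in the same block, whose coefficients are non-negative and sum to at most one.*

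*(ii) For every scalar sequence $y$ and every $k\ge0$,*

$$
\sum_{t>k}|(L_Ny)_t|^2\le\sum_{t>k}\Big(\frac{50}N|y_t|^2+115N|y_{t+1}-y_t|^2\Big). \tag{5}
$$

Appendix B contains the proof. We will also use the Blaschke products

$$
\Theta_i(z):=\prod_{j\ne i}\frac{z-a_j}{1-\bar a_jz}.
$$

They have modulus one on the unit circle, and $|\Theta_i(a_i)|=\delta_i$.

## IV. For Which Values of $\alpha$ Does an RCI Set Exist?

We first treat one input and one disturbed mode, in complex diagonal coordinates. The general case then follows by Minkowski combination.

### A. The disturbance acts on one mode

Let $\Delta:=\operatorname{diag}(a_1,\dots,a_n)$. For convex compact $K\subset\mathbb C^n\cong\mathbb R^{2n}$, put

$$
F(K):=\Delta(K\oplus\mathbb D\mathbf 1).
$$

**Proposition 2.** *Under Assumption 2, for each $i$ there is a non-empty convex compact $D\subset\mathbb C^n$ such that*

$$
D\oplus10^{-4}|a_i|\,\delta_i\,\mathbb De_i\subseteq F(D).
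$$

*Proof:* In Steps 1–4, suppose that $a:=a_i$ is real and positive. Let $N$ be the power of two with $1\le N(1-a)<2$. Then $N\ge2$ and $a^N\le e^{-1}<\frac38$.

*Step 1: $F^N$ preserves thickness.* Give $\mathbb C^n$ the norm

$$
\|x\|:=\min\Big\{\sqrt3\,\|L_Nu\|_{\ell_2}:u\in\ell_2,\ \sum_{t\ge1}u_t\Delta^t\mathbf 1=x\Big\}. \tag{6}
$$

Every $x$ has such a representation, because the $a_j$ are distinct and non-zero. By Lemma 3(i), (6) is a quotient of a Hilbert norm, so it is Euclidean.

Give $\mathbb C^N$ the norm $\sqrt3\,\|L_Nu\|_{\ell_2}$. The set $P:=L_N^{-1}\mathbb D^N$ is thick by Lemma 2(i)–(ii), and $P\subseteq\mathbb D^N$ by Lemma 3(i). Consider

$$
M(u,x'):=\sum_{t=1}^Nu_t\Delta^t\mathbf 1+\Delta^Nx'.
$$

Splitting a minimizer in (6) into its first block and the remainder shows that $M$ satisfies the hypothesis of Lemma 2(iii). Since $F^N(K)\supseteq M(P\times K)$, the set $F^N(K)$ is thick whenever $K$ is.

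*Step 2: the norm of $e_i$.* Following [6], interpolate with

$$
\hat u(z)=\sum_{t\ge1}u_tz^t:=\frac{z\,\Theta_i(z)}{a\,\Theta_i(a)}\,g(z),\qquad g(z):=\frac{(1-a^2)^2}{(1-az)^2}.
$$

This function equals one at $a$ and vanishes at the other $a_j$, so $u$ is feasible in (6) for $x=e_i$. The Taylor series of $g$ gives

$$
\|g\|_2^2=1-a^4<\frac8N,\qquad \|(1-z)g\|_2^2=2(1-a)^2(1-a^2)<\frac{32}{N^3}.
$$

By (5) and Parseval's identity,

$$
\|e_i\|^2\le\frac{3\,(50\cdot8+115\cdot32)}{(Na\delta_i)^2}<\Big(\frac{111}{Na\delta_i}\Big)^2.
$$

Thus $v:=\frac{Na\delta_i}{1110}e_i$ has norm at most $\frac1{10}$. Put $V:=[-v,v]$.

*Step 3: iteration.* Start with a thick ball $K_0$. Given a thick $K_k$, take $D_k$ from Lemma 2(iv) and set

$$
K_{k+1}:=F^N\big(D_k\oplus\tfrac35V\big)=F^N(D_k)\oplus\tfrac35a^NV.
$$

The equality holds because $\Delta v=av$. By Step 1, $K_{k+1}$ is thick, so the iteration continues indefinitely. The sets are uniformly bounded, since $D_k\subseteq K_k$ and all $|a_j|<1$.

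We have $D_{k+1}\oplus\frac25V\subseteq K_{k+1}$ and $\frac25-\frac35\cdot\frac38=\frac7{40}$. Subtracting support functions gives

$$
D_{k+1}\oplus\tfrac7{40}V\subseteq F^N(D_k). \tag{7}
$$

*Step 4: averaging.* Define

$$
\bar D_R:=\frac1{RN}\bigoplus_{k=0}^{R-1}\bigoplus_{j=0}^{N-1}F^j(D_k).
$$

The map $F$ commutes with Minkowski averages. Hence, by (7),

$$
h_{F(\bar D_R)}-h_{\bar D_R}=\frac1{RN}\sum_{k=0}^{R-1}\big(h_{F^N(D_k)}-h_{D_k}\big)\ge\frac7{40N}h_V+\frac{h_{D_R}-h_{D_0}}{RN}.
$$

By Blaschke's selection theorem, a subsequence of $\bar D_R$ converges to a non-empty convex compact set $D'$. It satisfies

$$
D'\oplus\tfrac7{44400}\,a\delta_i\,[-e_i,e_i]\subseteq F(D'). \tag{8}
$$

*Step 5: rotation.* Multiply (8) by $e^{\jmath\omega}$ and average the support functions over $\omega\in[0,2\pi]$. The segment $[-e_i,e_i]$ averages to $\frac2\pi\mathbb De_i$. The set $D'$ averages to a set $D$ that is invariant under scalars of modulus one. Since $\frac2\pi\cdot\frac7{44400}>10^{-4}$, the claim holds for $a_i>0$.

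For general $a_i$, apply this to $(|a_i|/a_i)\Delta$. That rotation changes neither $\delta_i$ nor, by the invariance of $D$, the set $F(D)$. ∎

### B. A closed-form bound for existence of a robust policy

**Theorem 1.** *Under Assumptions 1–3, $X$ contains an RCI set whenever*

$$
0\le\alpha\le2^{-14}\hat\alpha=2^{-14}\Big(\sum_{i=1}^n\frac1{\delta_i\bar\alpha_i}\Big)^{-1}.
$$

*Proof:* Put $r_i:=\frac14\operatorname{per}(\varphi_i^\top\bar W)$. Each set $\varphi_i^\top\bar W$ lies in a disc of radius $r_i$. The centres can be taken real for real eigenvalues and conjugate for conjugate ones. Hence $\bar W$ lies in a translate of $\mathcal B(r)$.

Fix $i$, and choose two points of $-BU$ whose images realize the diameter of $\varphi_i^\top(-BU)$. The segment joining them is a translate of some $[-b,b]$, with

$$
|\varphi_i^\top b|\ge\frac{\operatorname{per}(\varphi_i^\top BU)}{2\pi}=\frac2\pi|\lambda_i|\bar\alpha_ir_i.
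$$

Define a real-linear map $T:\mathbb C^n\to\mathbb R^n$ by $T\xi:=\operatorname{Re}\sum_j\xi_j(\varphi_j^\top b)v_j$. Then

$$
T\Delta=\Lambda T,\qquad T(\mathbb D\mathbf 1)=[-b,b],\qquad T(\mathbb De_i)=|\varphi_i^\top b|E_i.
$$

Apply $T$ to the inclusion in Proposition 2, and note that $\frac2\pi10^{-4}>2^{-14}$. By Lemma 1(ii), $-BU$ absorbs $2^{-14}\delta_i\bar\alpha_ir_iE_i$.

Combine these $n$ statements with the weights $\hat\alpha/(\delta_i\bar\alpha_i)$, which sum to one. It follows that $-BU$ absorbs $2^{-14}\hat\alpha\,\mathcal B(r)$, and therefore $\alpha\bar W$. Lemma 1(i) gives an RCI set in $Z\subseteq X$. ∎

The formula accounts for two effects that a single eigenvector does not detect. Correcting mode $i$ without losing the other modes reduces the available control authority by the factor $\delta_i$. The modes must also share one input set, which produces the sum.

## V. Can the Bound Be Improved?

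We now construct systems in which both effects occur at once. Each construction evaluates (4) in a random direction, chosen so that the unknown set $D$ drops out in expectation.

### A. The eigenvalues are real

**Theorem 2.** *Let $A$ satisfy Assumption 2 and have only real eigenvalues. For any prescribed modal values, there exist $B$ and symmetric polytopes $U,\bar W$, satisfying Assumption 1 and having those modal values, such that*

$$
\alpha^*\le2^{11}\hat\alpha\quad\text{for every PC-set }X.
$$

The system has one actuator for each sign and time scale in the spectrum. Take coordinates in which $A$ is diagonal, with $\varphi_i=v_i=e_i$. Assign to mode $i$ the pair $(s,N)$, where $s=\operatorname{sign}a_i$ and $N$ is the power of two with $1\le N(1-|a_i|)<2$. List the distinct pairs as $(s_c,N_c)$, $c=1,\dots,m$, and put

$$
\phi_c(z):=\frac{N_c^{-3/2}(1-s_cz)}{\big(1-(1-N_c^{-1})s_cz\big)^3},\qquad b^c:=\phi_c(\Lambda)\mathbf 1. \tag{9}
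$$

Let $B:=[b^1\ \cdots\ b^m]$, let $U$ be the unit $\ell_1$ ball, and let $\bar W:=\mathcal B(r)$ with

$$
r_i:=\frac{|a_i|}{\bar\alpha_i}\max_c\phi_c(a_i). \tag{10}
$$

All entries of $B$ are positive, so $(A,B)$ is reachable. The modal values are the prescribed ones. Appendix C proves the bound on $\alpha^*$.

### B. General eigenvalues

For arbitrary spectra, a Gaussian direction gives a shorter argument at the cost of a logarithm.

**Theorem 3.** *Let $A$ satisfy Assumption 2, and let $\emptyset\ne J\subseteq\{1,\dots,n\}$. For any prescribed modal values, there exist $B$ with $|J|$ columns and symmetric sets $U,\bar W$, satisfying Assumption 1 and having those modal values, such that*

$$
\alpha^*\le5\sqrt{\ln(2|J|)}\,\Big(\sum_{i\in J}\frac1{\delta_i\bar\alpha_i}\Big)^{-1}\quad\text{for every PC-set }X.
$$

*Proof:* The vector $b_0:=\sum_iv_i$ is real, and $(\Lambda,b_0)$ is reachable. Choose real coordinates in which

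$$
\sum_{t\ge0}(\Lambda^tb_0)(\Lambda^tb_0)^\top=I, \tag{11}
$$

and use the standard norm. Then $\Lambda\Lambda^\top\preceq I$ and $\|\varphi_i\|^2=(1-|a_i|^2)^{-1}$.

For fixed $i$, put $\hat u(z):=\sum_{t\ge0}(\Lambda^tb_0)^\top v_i\,z^t$. By (11), $\|\hat u\|_2=\|v_i\|$ and $\hat u(a_j)=\varphi_j^\top v_i$. Thus $f:=\hat u/\Theta_i$ is analytic on $\mathbb D$, with $\|f\|_2=\|v_i\|$ and $|f(a_i)|=1/\delta_i$. Applying Cauchy–Schwarz to its Taylor series gives

$$
\|\varphi_i\|\,\|v_i\|\ge1/\delta_i. \tag{12}
$$

For $i\in J$, choose a real unit vector $b^i$ such that $(A,b^i)$ is reachable and $|\varphi_i^\top b^i|\ge\frac23\|\varphi_i\|$. This is possible because the maximum of $|\varphi_i^\top b|$ over real unit vectors is at least $\|\varphi_i\|/\sqrt2$, and reachable choices are dense.

Let these vectors be the columns of $B$, and let $U$ be the unit $\ell_1$ ball. Choose $\bar W=\mathcal B(r)$ to give the prescribed modal values. For $i\in J$ we have $\operatorname{per}(\varphi_i^\top BU)\ge\frac83\|\varphi_i\|$ and $\operatorname{per}(\varphi_i^\top\bar W)\le2\pi r_i$, so

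$$
|\lambda_i|r_i\ge\frac{4\|\varphi_i\|}{3\pi\bar\alpha_i}. \tag{13}
$$

Suppose that $-BU$ absorbs $\alpha\bar W$, and let $p$ be a standard Gaussian vector. Since $A^\top A\succeq I$, the vector $A^\top p$ is distributed as $p$ plus an independent centred vector. Jensen's inequality gives $\mathbb Eh_{AD}(p)\ge\mathbb Eh_D(p)$. Multiplying (4) by $A$ therefore yields

$$
\alpha\sum_{i=1}^n|\lambda_i|r_i\,\mathbb E|p^\top v_i|\le\mathbb E\max_{i\in J}|p^\top b^i|. \tag{14}
$$

The right-hand side is at most $\sqrt{2\ln(2|J|)}$, and $\mathbb E|p^\top v_i|\ge\sqrt{2/\pi}\,\|v_i\|$. Substituting (12) and (13) proves the claim with the constant $\frac34\pi^{3/2}<5$. ∎

Taking $J=\{i\}$ shows that each weight $1/\delta_i$ in Theorem 1 has the correct order, even for complex spectra and a single input. For a real mode, the proof gives a non-existence test with constant one.

**Corollary 1.** *Under Assumptions 1 and 2, suppose that there is one input and that $\bar W$ is a modal box. Then $\alpha^*\le\delta_i\bar\alpha_i$ for every real $\lambda_i$.*

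*Proof:* In the coordinates (11), put $b:=\varphi_i/\|\varphi_i\|$. The pair $(A,b)$ is reachable, because $\varphi_j^\top\varphi_i=(1-a_ia_j)^{-1}\ne0$. Any two reachable input vectors are related by an invertible real polynomial in $A$. This change of coordinates preserves $A$, the modal values and the class of modal boxes. By Lemma 1(ii), we may thus assume that $BU=[-b,b]$.

Now $|\lambda_i|r_i=\|\varphi_i\|/\bar\alpha_i$, and the right-hand side of (14) equals $\sqrt{2/\pi}$. Keep the $i$th term on the left and use (12). ∎

### C. The worst-case conservatism

**Corollary 2.** *Let $A$ satisfy Assumption 2, and put $\Sigma(A):=\sum_i1/\delta_i$. Then*

$$
\frac{\Sigma(A)}{5\sqrt{\ln2n}}\le\kappa(A)\le2^{14}\,\Sigma(A).
$$

*If all eigenvalues are real, then also $\kappa(A)\ge2^{-11}\,\Sigma(A)$.*

*Proof:* Since $\hat\alpha\ge\min_i\bar\alpha_i/\Sigma(A)$, the upper bound follows from Theorem 1. For the lower bounds, take all $\bar\alpha_i=1$ and $X\supseteq Z$ in Theorems 2 and 3. ∎

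The extremal systems are symmetric, so for real spectra the lower bounds apply to the original formulas of [1] as well.

If all $|\lambda_i|\ge\rho>1$, each factor of $\delta_i$ is at most $2\rho/(1+\rho^2)$. The conservatism is then exponential in $n$ for every such spectrum. In contrast, for $\lambda_i=1+2^{-i}$ the $\delta_i$ are bounded below, and $\kappa(A)$ has order exactly $n$.

## VI. Illustrative Examples

### A. Separated and clustered real eigenvalues

The first example in [1] has eigenvalues $1.2$ and $-1.5$, so $\delta_1=\delta_2=27/28$. Its modal values are $0.215$ and $0.5$, giving $\hat\alpha=0.145$. The exact 16-step value reported in [1] is $0.188$. Here $\Sigma(A)=56/27$ is close to its infimum of $2$, so this spectrum is favourable to the eigenvector test.

Now take $A=\operatorname{diag}(1.1,1.2,1.3,1.4,1.5)$, $B=\mathbf 1$, $U=[-1,1]$ and $\bar W=[-1,1]^5$. The eigenvector test gives $\alpha^*\le2/3$. However, $\delta_4=125/69003$, and Corollary 1 gives $\alpha^*<0.0013$. The test is conservative by a factor greater than $500$.

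### B. A complex pair

This example shows why (3) is used in place of [1, Theorems 6 and 7]. Take

$$
A=\begin{bmatrix}0&2\\-2&0\end{bmatrix},\quad B=I,\quad U=[-1,1]\times[-\tfrac1{10},\tfrac1{10}],\quad X=\bar W=[-1,1]^2.
$$

With the identity as real Jordan basis, the hypotheses of those theorems hold. They assert that no RCI set exists for $\alpha>1/20$.

Yet the input $u=(-2x_2,0)$ gives $x_1^+=w_1$ and $x_2^+=-2x_1+w_2$. So $[-\frac16,\frac16]\times[-\frac12,\frac12]$ is RCI for $\alpha=1/6$. The error arises because the derivation in [1] evaluates the summands of a Minkowski sum in different directions. Proposition 1 gives the valid bound $\alpha^*\le11/40$.

### C. Linear time-invariant control is not enough

We adapt the power-sum construction used for Schäffer's problem [19], [20]. Let $q\ge5$ be a prime with primitive root $g$, and put

$$
z_j:=\exp\Big(2\pi\jmath\Big(\frac j{q-1}+\frac{g^j}q\Big)\Big),\qquad j=1,\dots,q-1.
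$$

The sum $S_t:=\sum_jz_j^t$ is a Gauss sum, and $|S_t|\le\sqrt q$ unless $q(q-1)$ divides $t$ [21]. With $\rho:=e^{-1/q}$, it follows that $\rho^t|S_t|\le\sqrt q$ for all $t\ge1$.

Let the spectrum of $\Lambda$ be the set consisting of $a_1=1/q$, the points $\rho z_j$ and their conjugates. Then $q\le n<2q$, and

$$
\delta_1\ge\Big(\frac{\rho-a_1}{1-\rho a_1}\Big)^{2q}\ge\Big(1-\frac3{2q}\Big)^{2q}>\frac1{36}.
$$

Take $B=\sum_iv_i$, $U=[-1,1]$, $X\supseteq Z$ and $\bar W=\mathcal B(r)$ with $r_1=a_1$, so that $\bar\alpha_1=1$. Choose the other radii so small that $\hat\alpha\ge1/72$. By Theorem 1, $\alpha^*$ is bounded below independently of $n$.

Suppose that a linear time-invariant controller, static or dynamic, robustly meets the constraints from rest. Let $(u_t)_{t\ge1}$ be its response to the impulse $w_0=\alpha a_1v_1$. Superposing such impulses with suitable signs shows that $\sum_t|u_t|\le1$.

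Since the state stays bounded, $f(z):=\sum_{t\ge1}u_tz^{t-1}$ satisfies $f(a_1)=-\alpha$ and $f(\rho z_j)=0$. Summing the latter equations over $j$ gives $(q-1)|u_1|\le\sqrt q$. Therefore

$$
\alpha\le|u_1|+a_1\le\frac2{\sqrt q}=O(n^{-1/2}).
$$

## VII. Conclusions and Future Work

For distinct, strictly unstable eigenvalues and a state set containing the null-controllable region, the modal values confine the critical scaling to

$$
2^{-14}\hat\alpha\le\alpha^*\le\min_i\bar\alpha_i.
$$

The upper end is attained. The lower end is attained up to an absolute constant for every real spectrum, and up to $O(\sqrt{\ln2n})$ for every complex one.

We do not know whether that logarithm can be removed. The absolute constants are large and have not been optimized, and the proof of Theorem 1 does not supply an efficiently computable control law. Repeated eigenvalues, for which [1] also uses generalized eigenvectors, are not covered.

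## Appendix

### A. Proof of Lemma 2

(i) The function $\psi(z)=\max\{1-|z|^2,0\}$ has $\int\psi^2=\pi/3$ and $\int(\partial_v\psi)^2=\pi|v|^2$. Normalize it.

(ii) Multiply the two functions. The cross term in the squared derivative integrates to zero, because $\int\psi\,\partial_v\psi=0$.

(iii) Let $\tilde\psi^2$ be the density of the image of the measure $\psi^2dx$ under $M$. Up to a constant, $\tilde\psi(y)$ is the $L^2$ norm of $\psi$ on the fibre $M^{-1}y$. If $M\tilde v=v$, the reverse triangle inequality on each fibre gives

$$
\|\tilde\psi(\cdot+v)-\tilde\psi\|_{L^2}\le\|\psi(\cdot+\tilde v)-\psi\|_{L^2}\le\|\tilde v\|.
$$

Choose $\tilde v$ with $\|\tilde v\|\le\|v\|$.

(iv) In orthonormal coordinates, put $\mathcal E(\psi):=\int\nabla\psi\nabla\psi^\top$, so that the derivative condition for thickness reads $\mathcal E(\psi)\preceq I$. For $S\succ0$, let $\mu_S(K)$ be the infimum of $\operatorname{tr}(S\mathcal E(\psi))$ over normalized $\psi\ge0$ vanishing outside $K$. This is the first Dirichlet eigenvalue of $S^{-1/2}K$. Brascamp and Lieb [17] proved that, for convex compact sets with interior and $0\le\theta\le1$,

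$$
\mu_S\big((1-\theta)K_0\oplus\theta K_1\big)\le(1-\theta)\mu_S(K_0)+\theta\mu_S(K_1). \tag{15}
$$

Let $\psi$ witness the thickness of $K$. Put $\psi_\pm:=\psi(\cdot\pm v)$ and

$$
\psi_0:=\max\{\psi_+,\psi_-\}/\sqrt2,\qquad\psi_1:=\min\{\psi_+,\psi_-\}/\sqrt2.
$$

These vanish outside $K\oplus V$ and $K\ominus V$, respectively. Their squared norms sum to one, and $\mathcal E(\psi_0)+\mathcal E(\psi_1)=\mathcal E(\psi)$. By Cauchy–Schwarz,

$$
\theta:=\|\psi_1\|_{L^2}^2=\frac12-\frac14\int|\psi_+^2-\psi_-^2|\ge\frac12-\|v\|\ge\frac25.
$$

In particular, $K\ominus V$ has interior. Define

$$
D:=(1-\theta)K\oplus\theta(K\ominus V),\qquad K':=D\oplus(1-\theta)V.
$$

Then $D\oplus\frac25V\subseteq D\oplus\theta V\subseteq K$ and $K'\subseteq D\oplus\frac35V$. It remains to show that $K'$ is thick. Applying (15) to $K\oplus V$ and $K\ominus V$ gives

$$
\mu_S(K')\le\operatorname{tr}(S\mathcal E(\psi_0))+\operatorname{tr}(S\mathcal E(\psi_1))\le\operatorname{tr}S\quad\text{for all }S\succ0. \tag{16}
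$$

Let $\mathcal Q$ be the set of symmetric matrices $Q$ such that $Q\succeq\mathcal E(f)$ for some normalized $f\ge0$ vanishing outside $K'$. It is convex, because

$$
\mathcal E\Big(\sqrt{tf_0^2+(1-t)f_1^2}\Big)\preceq t\,\mathcal E(f_0)+(1-t)\,\mathcal E(f_1),\qquad 0\le t\le1.
$$

It is closed by Rellich's compactness theorem and weak lower semicontinuity.

If $I\notin\mathcal Q$, separation gives a symmetric $S$ with $\operatorname{tr}S<\inf_{Q\in\mathcal Q}\operatorname{tr}(SQ)$. Since $\mathcal Q$ is closed under adding positive semidefinite matrices, $S\succeq0$. Adding a small multiple of $I$ makes $S\succ0$ and preserves the strict inequality. The infimum then equals $\mu_S(K')$, contradicting (16). Hence $I\in\mathcal Q$, and $K'$ is thick. ∎

### B. Proof of Lemma 3

(i) If $N$ does not divide $t$, then $t+d(t)$ lies in the same block and has a smaller value of $\ell$. So $L_N$ acts on each block by the same triangular matrix, whose diagonal is non-zero. Follow the map $s\mapsto s+d(s)$ from $t$ to the end of the block. Along this chain, $y_t=\sum_s\gamma_{\ell(s)}(L_Ny)_s$. The values $\ell(s)$ are distinct, and $\sum_{\ell\ge0}\gamma_\ell=1$.

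(ii) Let $\Omega:=\sum_{t>k}|y_{t+1}-y_t|^2$. For fixed $\ell\ge1$, the intervals $[t,t+d(t))$ with $\ell(t)=\ell$ are disjoint. By Cauchy–Schwarz, these terms contribute at most

$$
N2^{-\ell}\gamma_\ell^{-2}\,\Omega=25N(25/32)^\ell\,\Omega.
$$

The sum over $\ell\ge1$ is at most $90N\Omega$. For $\ell(t)=0$, average the inequality

$$
|y_t|^2\le2|y_{t+j}|^2+2j\sum_{s=t}^{t+N-1}|y_{s+1}-y_s|^2
$$

over $0\le j<N$, and multiply by $\gamma_0^{-2}=25$. These terms contribute at most $\frac{50}N\sum_{t>k}|y_t|^2+25N\Omega$. ∎

### C. Proof of Theorem 2

*Step 1: estimates for the actuators.* Let $c(i)$ index the pair assigned to mode $i$, and put $\tau:=N_{c(i)}(1-|a_i|)\in[1,2)$. By (9) and (10),

$$
\frac{\bar\alpha_ir_i}{|a_i|}\ge\phi_{c(i)}(a_i)\ge\frac{\tau\sqrt{N_{c(i)}}}{(1+\tau)^3}\ge\frac2{27}\sqrt{N_{c(i)}}. \tag{17}
$$

For $|z|=1$, put $\eta_c:=\frac12N_c^2|1-s_cz|^2$. Use the identity $|1-\rho z|^2=(1-\rho)^2+\rho|1-z|^2$ at the point $s_cz$, with $\rho=1-N_c^{-1}\ge\frac12$. It gives $|\phi_c(z)|^2\le2N_c\eta_c/(1+\eta_c)^3$.

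For each sign, the numbers $\eta_c$ either all vanish or are distinct terms of a geometric progression of ratio four. Since $\eta/(1+\eta)^2\le\min\{\eta,1/\eta\}$,

$$
\sum_c\Big(\frac{50}{N_c}+115N_c|1-s_cz|^2\Big)|\phi_c(z)|^2\le460\sum_c\frac{\eta_c}{(1+\eta_c)^2}\le460\cdot\frac{16}3<2500. \tag{18}
$$

*Step 2: random test directions.* Put $y^c_t:=(s_c\Lambda)^tb^c$ and $g^c:=L_{N_c}y^c$. Let $\xi^c_t$ be independent random variables with density $\frac12e^{-|\xi|}$, and hence variance two. For $k\ge0$, define

$$
\chi_k:=\sum_c\sum_{t>k}\xi^c_t\,g^c_t.
$$

The series converges because $g^c_t$ decays exponentially. For bounded $C^1$ functions $G$ with bounded gradient, integration by parts gives

$$
\mathbb E\big[\nabla G(\chi_k)^\top g^c_t\big]=\mathbb E\big[G(\chi_k)\operatorname{sign}\xi^c_t\big],\qquad t>k. \tag{19}
$$

By Lemma 3(i) and reachability, the vectors $g^c_t$ with $t>k$ span $\mathbb R^n$. Define a random vector $p_k$ by imposing

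$$
p_k^\top g^c_t=\mathbb E[\operatorname{sign}\xi^c_t\mid\chi_k] \tag{20}
$$

on a basis chosen among them. Then (19) yields

$$
\mathbb E\,\nabla G(\chi_k)=\mathbb E[G(\chi_k)\,p_k]. \tag{21}
$$

Comparing (19) with (21) shows that (20) holds for all $c$ and all $t>k$. Thus $|p_k^\top g^c_t|\le1$, and Lemma 3(i) gives

$$
h_{\Lambda^{k+1}(-BU)}(p_k)=\max_c|p_k^\top y^c_{k+1}|\le1. \tag{22}
$$

The difference $\chi_k-\chi_{k+1}$ is independent of $\chi_{k+1}$. Conditioning on it and using (21) at index $k+1$ gives $\mathbb E\,\nabla G(\chi_k)=\mathbb E[G(\chi_k)\,p_{k+1}]$. Therefore

$$
p_k=\mathbb E[p_{k+1}\mid\chi_k]. \tag{23}
$$

This is the classical convolution identity for score functions [18].

*Step 3: each mode contributes.* Fix $i$ and $k$. Put

$$
\Theta(z):=\prod_{j=1}^n\frac{z-a_j}{1-a_jz},\qquad f(z):=\frac{a_i\Theta_i(a_i)}{1-a_iz},\qquad \zeta_j:=\frac{f(a_j)}{a_j\Theta'(a_j)}.
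$$

Then $\zeta\in\mathbb R^n$, $\zeta_i=1$ and

$$
\|f\|_2^2=\frac{a_i^2\delta_i^2}{1-a_i^2}\le a_i^2\delta_i^2N_{c(i)}.
$$

For $\phi$ analytic on $\mathbb D$ and $t\ge1$, the residue theorem gives

$$
\zeta^\top\Lambda^t\phi(\Lambda)\mathbf 1=\frac1{2\pi\jmath}\oint_{|z|=1}\frac{f(z)\phi(z)}{\Theta(z)}\,z^{t-1}\,dz.
$$

These numbers are Fourier coefficients of $f\phi/\Theta$, so their squared moduli sum to at most $\|f\phi\|_2^2$.

Apply (5) to each sequence $t\mapsto\zeta^\top\Lambda^{-k}y^c_t$. Bound the two resulting sums by taking $\phi=\phi_c$ and $\phi=(1-s_cz)\phi_c$. With (18), we obtain

$$
\mathbb E(\zeta^\top\Lambda^{-k}\chi_k)^2=2\sum_c\sum_{t>k}(\zeta^\top\Lambda^{-k}g^c_t)^2\le5000\,\|f\|_2^2\le\sigma^2,
$$

where $\sigma:=71|a_i|\delta_i\sqrt{N_{c(i)}}$.

Now use (21) in the direction $\Lambda^ke_i$, with $G(x)=\sin(\zeta^\top\Lambda^{-k}x/\sigma)$. Since $\zeta_i=1$ and $\cos x\ge1-x^2/2$,

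$$
\mathbb E|p_k^\top\Lambda^ke_i|\ge\frac1{2\sigma}.
$$

Multiply by $r_i$, sum over $i$ and use (17). As $27\cdot71=1917$, this gives

$$
\mathbb E\,h_{\Lambda^k\bar W}(p_k)\ge\frac1{1917\,\hat\alpha}\quad\text{for all }k\ge0. \tag{24}
$$

*Step 4: eliminating $D$.* Suppose that $X$ contains an RCI set, and take $D$ from Lemma 1. Put $H_k:=\mathbb E\,h_{\Lambda^kD}(p_k)$. Multiply (4) by $\Lambda^k$, evaluate support functions at $p_k$ and take expectations. By (22)–(24) and Jensen's inequality,

$$
H_k+\frac\alpha{1917\,\hat\alpha}\le H_{k+1}+1. \tag{25}
$$

The number $R:=\max_cN_c$ is even and is a multiple of every $N_c$, so $g^c_{t+R}=\Lambda^Rg^c_t$. By (20), $\Lambda^Rp_R$ has the same distribution as $p_0$, and hence $H_R=H_0$. Summing (25) over $0\le k<R$ gives $\alpha\le1917\,\hat\alpha<2^{11}\hat\alpha$. ∎
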